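# Non-Rigid Structure from Motion in Polynomial Time from a Linear Number of Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low rank model of non-rigid structure from motion describes a deforming object by $K$ basis shapes. For orthographic cameras, the known exact polynomial time methods need on the order of $K^2$ frames. For perspective cameras, the known exact method takes time exponential in $K$. Practical methods therefore take the rotations as given or rely on local optimization without guarantees.

We prove that $O(K)$ frames and $3K+1$ points suffice to recover orthographic cameras and shapes in polynomial time, without an initial guess. The number of frames is optimal up to a constant. The basis is any matrix of full rank, the camera path only has to avoid dwelling on one viewing direction, and the coefficients are Gaussian and may be correlated in time. The method converges linearly and is stable under adversarial noise. From this stability we derive a polynomial time method for calibrated perspective cameras. For well conditioned bases with a dominant mean shape, it is exact within a field of view that does not depend on $K$.

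## 1 Introduction

In non-rigid structure from motion (NRSfM) one looks for a factorization

$$W_i=\begin{bmatrix}c_{i1}R_i&\cdots&c_{iK}R_i\end{bmatrix}S,\qquad i=1,\dots,F.\tag{1}$$

Here $W_i\in\mathbb R^{2\times P}$ holds the centered image points of frame $i$, the camera $R_i\in\mathbb R^{2\times3}$ has orthonormal rows, and $S\in\mathbb R^{3K\times P}$ is a stack of $K$ basis shapes [1]. The stacked matrix $W$ has rank $3K$, so an SVD gives the two factors up to an invertible $3K\times3K$ matrix. The difficulty is to choose this matrix so that the left factor takes the form in (1). For $K=1$ this is the metric upgrade of Tomasi and Kanade [2].

Iglesias, Olsson and Valtonen Örnhag [3] obtain accurate perspective reconstructions by minimizing a weighted nuclear norm together with the pOSE error [4]. Their structure recovery needs the rotations as input. In their experiments these are computed from separate orthographic tracks with the method of [5], and they leave constraints on the factors as a direction for future work. We ask when the constraint in (1) can be enforced efficiently and exactly from the images alone.

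### 1.1 Related Work and Contributions

Exact methods for (1) linearize the orthonormality of $R_i$. This gives two equations per frame for a Gram matrix with $\Theta(K^2)$ unknowns. Xiao et al. [6] add basis constraints, after which about $K^2/4$ frames are still required. Akhter et al. [7] showed that orthonormality suffices if the Gram matrix is constrained to have rank three. Dai et al. [5] relax this constraint to a semidefinite program and assume $F\ge 5K(K+1)/4$.

Other methods optimize a factored Gram matrix [8, 9], fit a Gaussian shape model by EM [10], or look for independent subspaces [11]. We know of no recovery guarantee for these with $o(K^2)$ frames. Results based on restricted isometry do not apply, since that property fails in NRSfM even for known cameras [12].

For perspective cameras, Hartley and Vidal [13] gave a closed form solution that needs neither calibration nor a bound on the field of view. It estimates a tensor with at least $3^{(3K+1)/2}$ entries. Iterative depth estimation was introduced for rigid scenes by Christy and Horaud [14], and non-rigid schemes appear in [15, 16]. Convergence to the true scene was not established, and related iterations are known to fail [17].

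We prove two results under the assumptions of Section 2.

- With $F\ge C_0K$ scaled orthographic frames, cameras and shapes can be recovered in polynomial time (Theorem 1 and Corollary 1). The constant $C_0$ does not depend on the basis. For $F\le K$ every choice of depths gives shapes that span at most $K$ dimensions, so linear growth cannot be improved.
- With the same number of calibrated perspective frames and a sufficiently narrow field of view, a polynomial time method returns two candidates, one of which converges linearly to the true scene (Theorem 2).

We do not solve for the Gram matrix. Instead we observe that block $(i,l)$ of the projection onto the column space of $W$ is approximately the inner product of two coefficient vectors times a $2\times2$ matrix that depends only on the cameras. The inner products have erratic signs, but their squares form a matrix that is nearly constant in operator norm once $F/K$ is large. Squaring the blocks thus reveals the cameras. The same estimate shows that a simple alternating scheme contracts.

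Our initialization borrows the factorization of a matrix of camera products from cryo-EM [18]. The use of a semidefinite constraint set to suppress sparse errors is from [19]. The outer perspective loop is that of [14, 16], and what we add is a proof of convergence.

## 2 Cameras and Deformations

We write $c_{ik}=s_ig_{ik}$, where $s_i$ is the scale of camera $i$, and consider

$$X_i=s_i\sum_{k=1}^Kg_{ik}S_k,\qquad W_i=R_iX_i+N_i,\tag{2}$$

where $N$ is noise. The basis $S$ has rank $3K$ and smallest singular value $\sigma>0$. For centered shapes this is possible when $P\ge3K+1$. Let $G$ be the $F\times K$ matrix with rows $g_i^T$, and let $n_i$ be the cross product of the rows of $R_i$. We write $\operatorname{avg}_i$ for the mean over frames and scale $S$ so that $\operatorname{avg}_is_i^2=1$.

Fix $\beta\in(0,1)$. We make two assumptions.

**(A1)** We have $\beta\le s_i\le1/\beta$. For every unit vector $v$, at most $F/10$ frames satisfy $|R_iv|<\beta$.

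**(A2)** The first column of $G$ is all ones. The other columns are independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma_{ii}=1$ and $\|\Sigma\|\le1/\beta$.

Since $|R_iv|=|n_i\times v|$, (A1) says that no narrow cone contains more than a tenth of the viewing directions. It allows, for example, a slow sweep along a short arc. Assumption (A2) is the mean shape plus Gaussian deformation model of [10], with temporal correlation $\Sigma$. The cameras and scales are fixed before $G$ is drawn, whereas $S$ and $N$ may depend on $G$.

The images do not change if $(R_i,X_i)$ is replaced by $(\epsilon_iR_iO,\ \epsilon_iO^TX_i)$, with signs $\epsilon_i$ and $O\in O(3)$. We therefore compare cameras using the pseudometric

$$d(\hat R,R)^2=\min_{O,\epsilon}\ \operatorname{avg}_i\|\hat R_i-\epsilon_iR_iO\|_F^2 .$$

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the nuclear norm, and $\xi^\circ$ is the traceless part of a square matrix $\xi$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\beta$. Running times count arithmetic operations and eigendecompositions.

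We use two perturbation bounds. Suppose that a symmetric matrix $M$ has a gap $\gamma$ after its $r$ largest eigenvalues. Let $V$ and $\hat V$ hold $r$ leading eigenvectors of $M$ and of any symmetric $\hat M$. The Davis–Kahan theorem, in the form of [20], states that

$$\min_{\Omega\in O(r)}\|\hat V\Omega-V\|_F\le2^{3/2}\|\hat M-M\|_F/\gamma.\tag{3}$$

For any two matrices of the same size with $r$ columns,

$$\min_{\Omega\in O(r)}\|\hat V-V\Omega\|_F^2\le\|(\hat V\hat V^T)^{1/2}-(VV^T)^{1/2}\|_F^2\le\|\hat V\hat V^T-VV^T\|_*.\tag{4}$$

The first inequality holds because $\|V^T\hat V\|_*\ge\operatorname{tr}\big((VV^T)^{1/2}(\hat V\hat V^T)^{1/2}\big)$. The second is the Powers–Størmer inequality [21].

### 2.1 Regular Coefficients

We call $G$ *$\delta$-regular* if $K\le\delta F$ and the following hold.

**(R1)** $K/2\le|g_i|^2\le2K$ for all $i$.

**(R2)** $\|G_{\mathcal I}\|^2\le24\beta^{-1}\big(K+\sqrt{|\mathcal I|F}\big)$ for every set $\mathcal I$ of rows.

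**(R3)** $\|\operatorname{avg}_is_i^2\psi(R_i)(g_ig_i^T-I)\|\le\delta$ for every monomial $\psi$ of degree at most four.

**(R4)** $\|\sum_iw_i(g_ig_i^T-I)\|_F\le\delta\sqrt{FK}\,|w|$ for all $w\in\mathbb R^F$.

These are the only properties of $G$ that we use. The standard Gaussian inequalities in the next proof can be found in [22].

**Lemma 1.** *For each $\delta\in(0,1)$ there is $C_0=C_0(\beta,\delta)$ such that, if $F\ge C_0K$, then $G$ is $\delta$-regular with probability at least $1-C_0Fe^{-K/C_0}$.*

*Proof.* By increasing $C_0$ we may assume that $K$ exceeds any given constant. Write $G=[\mathbb 1,\ \Sigma^{1/2}Z]$ with $Z$ standard Gaussian. Property (R1) is a $\chi^2$ tail bound.

For fixed $\mathcal I$, Chevet's inequality and Gaussian concentration give

$$\|G_{\mathcal I}\|\le2\sqrt{|\mathcal I|}+\beta^{-1/2}(\sqrt K+x)$$

except with probability $e^{-x^2/2}$. Take $x^2=2|\mathcal I|\log(eF/|\mathcal I|)+2K$, which is at most $4\sqrt{|\mathcal I|F}+2K$. A union bound gives (R2) except with probability $Fe^{-K}$.

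For a fixed unit vector $y$, the sum $\sum_is_i^2\psi(R_i)((g_i^Ty)^2-1)$ is a centered Gaussian quadratic form whose matrix has norm $O(1)$, plus a Gaussian of variance $O(F)$. By Bernstein's inequality its modulus exceeds $\delta F/2$ with probability at most $4e^{-\Omega(\delta^2F)}$. A $1/4$-net of $9^K$ unit vectors gives (R3).

For (R4), let $L$ be a large number and split a unit vector as $w=w'+w''$, where $w''$ contains the entries of modulus above $L/\sqrt F$. Its support $\mathcal I$ has size at most $F/L^2$. By (R1) and (R2), the contribution of $w''$ is at most

$$\sqrt{2K}\,\|G_{\mathcal I}\|+\sqrt{|\mathcal I|K}\lesssim\sqrt{FK}\,(K/F+1/L)^{1/2}.$$

The vector $w'$ lies in the symmetric convex body $\{|w|\le1,\ \|w\|_\infty\le L/\sqrt F\}$. This body has a $1/2$-net of $5^F$ points in its own norm, so up to a factor two it suffices to treat net points.

For a net point $w$, let $h(Z)$ be the left side of (R4). Each entry of the matrix inside the norm has mean zero and variance at most $2/\beta$, so $\mathbb Eh^2\lesssim K^2$. On the set where $\|G\|^2\le48F/\beta$, the function $h$ is $O(L)$-Lipschitz. Extend it from this set to an $O(L)$-Lipschitz function of all $Z$. The extension has median $O(K)$. By Gaussian concentration it is $O(K+L\sqrt F)$ at all net points, except with probability $e^{-F}$.

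Hence (R4) holds with $O(\sqrt{K/F}+L^{-1/2}+L/\sqrt K)$ in place of $\delta$. Choose $L$ large, and then $K$ and $F/K$ large. ∎

From now on $G$ is $\delta$-regular, where $\delta$ is small in terms of $\beta$.

### 2.2 The Column Space and the Metric Upgrade

For a matrix $U$ with rows $u_i^T$, let $U*R$ have block rows $u_i^T\otimes R_i$. Since $U*R=\operatorname{blkdiag}(R_i)(U\otimes I_3)$, we have $\|U*R\|\le\|U\|$.

By (R3) there is a symmetric $T=I+O(\delta)$ such that $U=F^{-1/2}\operatorname{diag}(s)\,GT$ has orthonormal columns. Then $|u_i|^2\asymp K/F$, and for the monomials in (R3),

$$\sum_i\psi(R_i)\,u_iu_i^T=\big(\operatorname{avg}_is_i^2\psi(R_i)\big)I+O(\delta)\tag{5}$$

in operator norm. Put $\Pi=U*R$ and $\Gamma=\operatorname{avg}_is_i^2R_i^TR_i$. Assumption (A1) gives $0.9\beta^4I\preceq\Gamma\preceq I$, and (5) gives

$$\Pi^T\Pi=I\otimes\Gamma+O(\delta).\tag{6}$$

Let $Q$ be the orthogonal projection onto the range of $\Pi$, which is the column space of $W-N$, and let $Q^\perp=I-Q$. Let $\hat Q$ project onto the $3K$ leading left singular vectors of $W$. Then

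$$\|(I-\hat Q)(W-N)\|_F\le2\|N\|_F,\qquad\sigma_{3K}(W-N)\gtrsim\sigma\sqrt F.$$

Since $\|\hat Q-Q\|_F=\sqrt2\,\|(I-\hat Q)Q\|_F$, we obtain

$$\nu:=\frac{\|\hat Q-Q\|_F}{\sqrt K}\lesssim\frac{\|N\|_F}{\sigma\sqrt{FK}}.\tag{7}$$

We will compute the cameras from $\hat Q$ alone.

**Lemma 2.** *Every traceless $3\times3$ matrix $\xi$ satisfies $\operatorname{avg}_i\operatorname{dist}(R_i\xi,\mathbb RR_i)^2\gtrsim\|\xi\|_F^2$. If $\xi$ is also symmetric, then $\operatorname{avg}_i\|(R_i\xi R_i^T)^\circ\|_F^2\gtrsim\|\xi\|_F^2$.*

*Proof.* Let $\|\xi\|_F=1$. Both summands are continuous functions of $\xi$ and $n_i$.

The first vanishes only if the plane $n_i^\perp$ lies in a left eigenspace of $\xi$. Two distinct planes intersect in a line and span $\mathbb R^3$, so there is at most one such plane.

The second vanishes only if a quadratic form $\xi-\lambda I$ vanishes on $n_i^\perp$. By interlacing, $\lambda$ is then the middle eigenvalue of $\xi$. A nonzero quadratic form vanishes on at most two planes.

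Both functions therefore have positive integral against any probability measure on the sphere that gives mass at most $1/10$ to each set $\{n:|n\times v|<\beta\}$. These sets are open, so such measures form a weakly compact family. The integrals are thus bounded below uniformly in the measure and in $\xi$. ∎

The first inequality implies that the cameras and $Q$ determine the coefficient space.

**Lemma 3.** *For all $y\in\mathbb R^F$ we have $\|Q^\perp(y*R)\|_F\gtrsim\operatorname{dist}(y,\operatorname{range}U)$.*

*Proof.* Block $i$ of $Q(y*R)$ is $R_i\xi_i$, where $\xi_i=\sum_ku_{ik}\Xi_k$ for some $3\times3$ matrices $\Xi_k$. Write $\xi_i=z_iI+\xi_i^\circ$, so that $z\in\operatorname{range}U$. With $r=\|Q^\perp(y*R)\|_F$,

$$r^2=\sum_i\|(y_i-z_i)R_i-R_i\xi_i^\circ\|_F^2\ge\sum_i\operatorname{dist}(R_i\xi_i^\circ,\mathbb RR_i)^2 .$$

The quadratic form $\operatorname{dist}(R_i\xi,\mathbb RR_i)^2=\|R_i\xi\|_F^2-\frac12\langle R_i\xi,R_i\rangle^2$ has coefficients of degree at most four in $R_i$. By (5) and Lemma 2, the last sum is $\gtrsim\sum_k\|\Xi_k^\circ\|_F^2=\sum_i\|\xi_i^\circ\|_F^2$. The triangle inequality now gives $|y-z|\lesssim r$. ∎

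The second inequality makes the rigid metric upgrade stable. Given $2\times3$ matrices $\hat A_i$ of unit Frobenius norm, the *upgrade* minimizes $\operatorname{avg}_i\|(\hat A_iB\hat A_i^T)^\circ\|_F^2$ over symmetric $B$ with $\|B\|_F=1$ and $\operatorname{tr}B\ge0$. It returns the matrices $\hat R_i$ with orthonormal rows that are closest to $\hat A_iB^{1/2}$. If $B$ is not positive definite it returns arbitrary cameras.

**Lemma 4.** *Suppose that $L$ has condition number $O(1)$ and*

$$\operatorname{avg}_i\min_\pm\big\|\hat A_i\pm R_iL/\|R_iL\|_F\big\|_F^2\le\varepsilon^2.$$

*Then the upgrade returns cameras with $d(\hat R,R)\lesssim\varepsilon$.*

*Proof.* We may assume that $\varepsilon$ is small and $\|L\|=1$. The objective is a quadratic form in $B$, within $O(\varepsilon)$ of the form obtained from exact input. By Lemma 2, the exact form has its kernel spanned by $L^{-1}L^{-T}$, and its other eigenvalues are $\gtrsim1$. By (3), $B$ is within $O(\varepsilon)$ of a positive multiple of $L^{-1}L^{-T}$.

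Thus $LB^{1/2}=\lambda O+O(\varepsilon)$ with $O$ orthogonal and $\lambda\asymp1$. After rescaling by factors $\asymp1$, the matrices $\hat A_iB^{1/2}$ have root mean square distance $O(\varepsilon)$ from $\pm R_iO$. The final projection is unaffected by this rescaling and at most doubles each distance. ∎

## 3 Initialization from Squared Blocks

We now find cameras with a small constant error. In this section $o(1)$ denotes a quantity that tends to zero with $\delta+\nu$, at a rate depending only on $\beta$.

### 3.1 Removing the Coefficients

Let $A_i=s_iR_i\Gamma^{-1/2}$ and $Q^0=\Pi(T^{-2}\otimes\Gamma^{-1})\Pi^T$. The $2\times2$ blocks of $Q^0$ are

$$Q^0_{il}=F^{-1}\langle g_i,g_l\rangle\,A_iA_l^T .$$

By (6), $Q-Q^0$ has norm $O(\delta)$, and its rank is at most $3K$. Hence $\|\hat Q-Q^0\|_F\lesssim(\delta+\nu)\sqrt K$. Define three $4F\times4F$ matrices by their blocks,

$$\hat Y_{il}=\frac{F^2}K\,\hat Q_{il}\otimes\hat Q_{il},\qquad Y^*_{il}=(A_iA_l^T)\otimes(A_iA_l^T),\qquad Y^0_{il}=\frac{\langle g_i,g_l\rangle^2}K\,Y^*_{il}.$$

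Then $Y^*=VV^T$, where $V$ has nine columns and block rows $V_i=A_i\otimes A_i$. Also $Y^0_{il}=(F^2/K)\,Q^0_{il}\otimes Q^0_{il}$, so Cauchy–Schwarz gives

$$\sum_{i,l}\|\hat Y_{il}-Y^0_{il}\|_F\le\frac{F^2}K\|\hat Q-Q^0\|_F\big(\|\hat Q\|_F+\|Q^0\|_F\big)\lesssim(\delta+\nu)F^2.\tag{8}$$

For a unit vector $w$, (R4) gives

$$\sum_{i,l}w_iw_l\langle g_i,g_l\rangle^2=\Big\|\sum_iw_ig_ig_i^T\Big\|_F^2=K\Big(\sum_iw_i\Big)^2+O(\delta FK).$$

The matrix with entries $\langle g_i,g_l\rangle^2/K-1$ therefore has norm $O(\delta F)$. Entrywise multiplication by a positive semidefinite matrix multiplies the norm by at most its largest diagonal entry, so

$$\|Y^0-Y^*\|\lesssim\delta F.\tag{9}$$

We compute the Frobenius projection $Y$ of $\hat Y$ onto the convex set

$$\{Y\succeq0:\ \text{all diagonal entries are at most }2\beta^{-12}\},$$

which contains $Y^*$. An accuracy of $\delta F$ is enough. The difference $Y-Y^*$ has entries $O(1)$ and nuclear norm $O(F)$. The projection inequality, (8) and (9) give

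$$\|Y-Y^*\|_F^2\le\langle\hat Y-Y^0,Y-Y^*\rangle+\langle Y^0-Y^*,Y-Y^*\rangle\lesssim(\delta+\nu)F^2 .$$

Let $\hat V\hat V^T$ be a best rank nine approximation of $Y$. Its difference from $VV^T$ has rank at most $18$ and Frobenius norm $o(1)F$. By (4), $\operatorname{avg}_i\|\hat V_i-V_i\Omega\|_F^2=o(1)$ for an orthogonal $\Omega$. By Markov's inequality, all but a fraction $o(1)$ of the frames have $\|\hat V_i-V_i\Omega\|_F=o(1)$. We call these frames *accurate*.

Let $D_{il}$ minimize $\|D\otimes D-\hat V_i\hat V_l^T\|_F$ over $2\times2$ matrices $D$. This is a $4\times4$ eigenvalue problem, since $D\otimes D$ is a rearrangement of $\operatorname{vec}(D)\operatorname{vec}(D)^T$. By (4) with $r=1$,

$$D_{il}=\pm A_iA_l^T+o(1)\qquad\text{for all accurate }i,l.\tag{10}$$

### 3.2 Resolving the Signs

For a triple of frames $(a,b,c)$ we construct a candidate in three steps.

1. Form a $6\times6$ matrix from $\pm D_{aa},\pm D_{bb},\pm D_{cc},\pm D_{ab},\pm D_{ac},\pm D_{bc}$, with transposes below the diagonal. Choose the signs and a $6\times3$ matrix $B=[B_a;B_b;B_c]$ so that $BB^T$ is as close to it as possible.
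2. For each $i$, minimize $\sum_{l\in\{a,b,c\}}\|\hat A_iB_l^T\pm D_{il}\|_F^2$ over $\hat A_i$ and the three signs.
3. Normalize the $\hat A_i$, arbitrarily if one is zero, and apply the upgrade.

Let $p$ be a unit vector along $n_a\times n_b$ and $v$ a unit vector along $\Gamma^{-1}p$. We call the triple *good* if its frames are accurate and $|R_bn_a|$, $|R_cn_a|$, $|R_cn_b|$, $|R_cv|$ are all at least $\beta$. By (A1), a fraction at least $0.6-o(1)$ of all triples is good.

**Lemma 5.** *The candidate of a good triple satisfies $d(\hat R,R)=o(1)$.*

*Proof.* By (10), each matrix in step 1 is within $o(1)$ of the Gram matrix of $[A_a;A_b;A_c]$ with some blocks negated. Negating a diagonal block produces a negative eigenvalue of modulus $\gtrsim1$. Negating an even number of the three off-diagonal blocks amounts to changing the signs of frames. Negating an odd number is equivalent to negating only the $(b,c)$ block, and we call the resulting matrix $Z$.

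Take $x=(R_ap/s_a,\ -R_bp/s_b,\ 0)$. Then $Zx=(0,\ 0,\ 2s_cR_c\Gamma^{-1}p)$, so $x^TZx=0$ and $|Zx|\gtrsim1$. Every $Z'\succeq0$ satisfies $|Z'x|^2\le\|Z'\|\,x^TZ'x$. Hence $Z$ has distance $\gtrsim1$ from the positive semidefinite cone.

Step 1 therefore selects consistent signs. By (4), $B_l=\pm A_lO+o(1)$ for $l\in\{a,b,c\}$ and a common orthogonal $O$.

For accurate $i$, the choice $A_iO$ has residual $o(1)$ in step 2. The minimizer thus satisfies $(\hat A_i-\epsilon_lA_iO)B_l^T=o(1)$ for three signs $\epsilon_l$, two of which agree. Any two of the $B_l$ stack to a matrix whose third singular value is $\gtrsim1$, because their viewing directions are separated. Therefore $\hat A_i=\pm A_iO+o(1)$. The inaccurate frames contribute $o(1)$ to the mean square error after normalization, and Lemma 4 applies with $L=\Gamma^{-1/2}O$. ∎

We return the candidate whose median distance $d$ to all candidates is smallest. More than half of the candidates lie within some $\varepsilon=o(1)$ of $R$, so this median is at most $2\varepsilon$. The selected candidate is then within $2\varepsilon$ of one of them, and hence

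$$d(\hat R,R)=o(1).\tag{11}$$

It suffices to evaluate $d$ to accuracy $\delta$, which a grid on $O(3)$ achieves. The initialization thus takes polynomial time.

## 4 Accurate Refinement

The complete method for the cameras is as follows.

> **Algorithm 1: Camera recovery**
>
> Compute $\hat Q$ from $W$ and initialize $\hat R$ as in Section 3. Repeat $t$ times:
>
> 1. Let $\hat U$ hold the $K$ leading eigenvectors of the $F\times F$ matrix $\hat M_{il}=\operatorname{tr}(\hat R_i^T\hat Q_{il}\hat R_l)$.
> 2. Compute $\hat Q(\hat U*\hat R)$. For each frame $i$, arrange its $K$ blocks of size $2\times3$ as the rows of a $K\times6$ matrix. Let $\hat A_i$ be the leading right singular vector, reshaped to $2\times3$.
> 3. Replace $\hat R$ by the upgrade of $(\hat A_i)$.

We analyze one iteration. Let $e=d(\hat R,R)$ and $\theta=\sqrt\delta+e^{1/4}$, and suppose that $\theta$ is small.

Changing the sign of $\hat R_i$ changes the sign of row $i$ of $\hat U$ and leaves $\hat U*\hat R$ unchanged. A common orthogonal factor in the $\hat R_i$ passes to the $\hat A_i$. The choice of orthonormal basis $\hat U$ does not affect the $\hat A_i$. We may therefore assume that $\hat R_i=R_i+\Delta_i$ with $\operatorname{avg}_i\|\Delta_i\|_F^2=e^2$, and choose the basis freely.

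Let $\Lambda=\operatorname{diag}(\|\Delta_i\|_F)$. At most $eF$ frames have $\|\Delta_i\|_F^2>e$, and $\|\Delta_i\|_F^2\le8$ for all $i$. Applying (R2) to these frames, and using $|u_i|^2\asymp K/F$, we get

$$\|\Lambda U\|\lesssim\theta,\qquad\|\Lambda U\|_F\lesssim e\sqrt K.\tag{12}$$

### 4.1 The Coefficient Step

Let $M$ be defined as $\hat M$, but with $Q$ in place of $\hat Q$. Put

$$q(y)=\|Q^\perp(y*\hat R)\|_F^2=2|y|^2-y^TMy.$$

By (6) and (12),

$$\|Q(y*\Delta)\|_F\lesssim\Big\|\sum_iy_i\,u_i\otimes R_i^T\Delta_i\Big\|_F\lesssim\theta|y|.$$

Thus $y^TMy=\|Q(y*R)\|_F^2+O(\theta)|y|^2$. Lemma 3 now gives, for a constant $\gamma\gtrsim1$,

$$q(y)\ge\gamma\operatorname{dist}(y,\operatorname{range}U)^2-O(\theta)|y|^2.\tag{13}$$

For $y\in\operatorname{range}U$ we have $Q^\perp(y*R)=0$, so $q(y)\le|\Lambda y|^2\lesssim\theta^2|y|^2$. By Courant–Fischer, $q$ has $K$ eigenvalues of size $O(\theta^2)$, and the others are $\gtrsim1$.

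Let $\mathcal U$ be the span of the $K$ leading eigenvectors of $M$. For $y\in\operatorname{range}U$ it follows that

$$\operatorname{dist}(y,\mathcal U)^2\lesssim q(y)\le|\Lambda y|^2.$$

Together with (12), this bounds the sines of the principal angles between the two spaces. Their maximum is $O(\theta)$ and their Euclidean norm is $O(e\sqrt K)$. Hence $\mathcal U$ has an orthonormal basis $U'$ with

$$\|U'-U\|\lesssim\theta,\qquad\|U'-U\|_F\lesssim e\sqrt K .$$

Entrywise Cauchy–Schwarz gives $\|\hat M-M\|_F\le\sqrt2\,\|\hat Q-Q\|_F$. By (3) we can choose $\hat U$ with $\|\hat U-U'\|_F\lesssim\nu\sqrt K$.

Finally, $U'*\hat R=\Pi+(U'-U)*\hat R+U*\Delta$. Projecting by $Q$ and using (6) and (12), we obtain

$$\hat Q(\hat U*\hat R)=\Pi(I+H)+E,\tag{14}$$

where $\|H\|\lesssim\theta$, $\|H\|_F\lesssim e\sqrt K$ and $\|E\|_F\lesssim\nu\sqrt K$.

### 4.2 The Camera Step

The term $H$ in (14) is as large as the error we started with. We now show that only a small part of it affects the cameras.

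Write $H=\sum_{a,b=1}^3H^{ab}\otimes e_ae_b^T$ with $K\times K$ matrices $H^{ab}$. Define

$$\xi_{ab}=\frac{\operatorname{tr}(TH^{ab}T)}{\operatorname{tr}(T^2)},\qquad\bar H=H-I\otimes\xi.$$

Then $\|\xi\|\lesssim e$, the matrix $\bar H$ obeys the same bounds as $H$, and each $T\bar H^{ab}T$ is traceless.

For traceless $B$, duality and (R4) give $\sum_i(g_i^TBg_i)^2\le\delta^2FK\|B\|_F^2$. With $x_i=u_i/|u_i|=Tg_i/|Tg_i|$ and (R1), this yields

$$\operatorname{avg}_i\,(x_i^T\bar H^{ab}x_i)^2\lesssim\delta^2\|\bar H\|_F^2/K\lesssim\delta^2e^2.\tag{15}$$

After division by $|u_i|$, the $K\times6$ matrix of frame $i$ is

$$x_i\alpha_i^T+J_i+J_i',\qquad\alpha_i=\operatorname{vec}\big(R_i(I+\xi)\big).$$

Here $J_i$ is a rearrangement of $(x_i^T\otimes R_i)\bar H$, and $J_i'$ is a rearrangement of block row $i$ of $E$, divided by $|u_i|$. We have

$$\|J_i\|_F\lesssim\theta,\qquad\operatorname{avg}_i\|J_i\|_F^2\lesssim e^2,\qquad\operatorname{avg}_i\|J_i'\|_F^2\lesssim\nu^2.$$

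The vector $J_i^Tx_i$ is the vectorization of $R_i$ times the $3\times3$ matrix $(x_i^T\bar H^{ab}x_i)_{ab}$. So (15) gives $\operatorname{avg}_i|J_i^Tx_i|^2\lesssim\delta^2e^2$.

If $\|J_i'\|_F\le1$, the $6\times6$ Gram matrix of frame $i$ differs from $\alpha_i\alpha_i^T$ by $O(|J_i^Tx_i|+\|J_i\|_F^2+\|J_i'\|_F)$. Since $|\alpha_i|\asymp1$, (3) gives

$$\min_\pm\big|\operatorname{vec}(\hat A_i)\pm\alpha_i/|\alpha_i|\big|\lesssim|J_i^Tx_i|+\|J_i\|_F^2+\|J_i'\|_F .$$

This also holds, trivially, when $\|J_i'\|_F>1$. The right side has root mean square $O(\delta e+\theta e+\nu)$. By Lemma 4 with $L=I+\xi$, the error $e^+$ of the next iterate satisfies

$$e^+\lesssim(\sqrt\delta+e^{1/4})\,e+\nu.\tag{16}$$

Choose $e_0\le1$ so that (16) gives $e^+\le e/2+O(\nu)$ whenever $e\le e_0$ and $\delta$ is small. Then take $\delta$ and $\nu$ so small that the initial error (11) is at most $e_0$ and the term $O(\nu)$ is at most $e_0/2$. All iterates stay within $e_0$, and after $t$ iterations the error is at most $2^{-t}+O(\nu)$. With Lemma 1 and (7), this proves our main result.

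**Theorem 1.** *For every $\beta\in(0,1)$ there is a constant $C_0$ with the following property. Assume (A1), (A2) and $F\ge C_0K$. With probability at least $1-C_0Fe^{-K/C_0}$, simultaneously for all bases $S$ of rank $3K$ and all noise with $\|N\|_F\le\sigma\sqrt{FK}/C_0$, Algorithm 1 returns cameras with*

$$d(\hat R,R)\le2^{-t}+C_0\frac{\|N\|_F}{\sigma\sqrt{FK}}.$$

*The running time is polynomial in $F$, $P$ and $t$.*

## 5 Non-Rigid Structure Recovery

For a $3\times3$ matrix $\xi$, define the $P\times P$ matrix $\Phi(\xi)=S^\dagger(I\otimes\xi)S$. Since $SS^\dagger=I$,

$$\xi X_i=X_i\Phi(\xi)\qquad\text{for all }i.\tag{17}$$

A linear map of space thus acts on all shapes through one linear map of the points. Let

$$\rho=\max_i\|X_i\|_F,\qquad\kappa=\frac\rho{\sigma\sqrt K},\qquad\chi\ge\max_{\|\xi\|\le1}\|\Phi(\xi)\|\ge1 .$$

The number $\kappa$ compares the average amplitude of the modes with the weakest one. The map $\Phi$ is unchanged when the basis shapes are rescaled or mixed. We can therefore take $\chi$ to be the condition number of $S$ after any such change of basis.

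Given the cameras from Algorithm 1 and an orthonormal basis $\xi_1,\dots,\xi_9$ of the $3\times3$ matrices, we solve the convex problem

$$\min_{\hat X,\ \|\hat\Phi_a\|\le\chi}\ \sum_i\|\hat R_i\hat X_i-W_i\|_F^2+\sum_{a=1}^9\sum_i\|\hat R_i\xi_a\hat X_i-W_i\hat\Phi_a\|_F^2\tag{18}$$

to within $4^{-t}\|W\|_F^2$ of its optimal value. This takes time polynomial in $F$, $P$, $t$ and $\log\chi$.

As before we align $\hat R$ with $R$, which only changes the basis $(\xi_a)$, and put $e=d(\hat R,R)$. Let

$$\omega=\chi\|N\|_F+(e+2^{-t})\rho\sqrt F.$$

By (17), the true pair $(X,\Phi(\xi_a))$ has residuals $\Delta_iX_i-N_i$ and $\Delta_i\xi_aX_i-N_i\Phi(\xi_a)$. Also $\|W\|_F\lesssim\rho\sqrt F$, since $\rho\gtrsim\sigma\sqrt K$ by (R1). Hence both the true pair and the computed pair have objective value $O(\omega^2)$.

Subtract their residuals and use $Q^\perp W=Q^\perp N$. For $Z=\hat X-X$ this gives

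$$\|(\hat R_iZ_i)_i\|_F^2+\sum_a\|Q^\perp(\hat R_i\xi_aZ_i)_i\|_F^2\lesssim\omega^2.\tag{19}$$

The left side is a sum over the points. Let $y_i\in\mathbb R^3$ be the error of one point in frame $i$, and let $y^1,y^2,y^3\in\mathbb R^F$ be its coordinates. The second term does not depend on the basis $(\xi_a)$, and in the standard basis it equals $\sum_bq(y^b)$.

Write $y=y'+y''$, where the coordinates of $y'$ lie in $\operatorname{range}U$ and those of $y''$ are orthogonal to it. By (13),

$$\sum_bq(y^b)\ge\gamma|y''|^2-O(\theta)|y|^2.$$

By (6) and (12), $|(\hat R_iy_i')_i|\gtrsim|y'|$, and so $|y'|\lesssim|(\hat R_iy_i)_i|+|y''|$. For small $\theta$, the left side of (19) is therefore $\gtrsim\|Z\|_F^2$. Inserting the bound on $e$ from Theorem 1 gives the following.

**Corollary 1.** *Under the conditions and on the event of Theorem 1, with the signs $\epsilon_i$ and the matrix $O$ that attain $d(\hat R,R)$,*

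$$\Big(\sum_i\|\hat X_i-\epsilon_iO^TX_i\|_F^2\Big)^{1/2}\lesssim(\kappa+\chi)\|N\|_F+2^{-t}\rho\sqrt F .$$

When $N=0$ the proof does not use the constraints in (18), which can then be dropped. The problem becomes linear least squares, and the relative error does not depend on the conditioning of $S$.

## 6 Perspective Cameras

Let the basis shapes be centered and let $1/s_i$ be the depth of the centroid in frame $i$. A calibrated perspective camera observes

$$m_{ij}=\frac{R_iX_{ij}+\tau_i}{1+\zeta_{ij}},\qquad\zeta_{ij}=n_i^TX_{ij},\tag{20}$$

where $X_{ij}$ is column $j$ of $X_i$ and $\tau_i\in\mathbb R^2$ is an unknown translation. Up to the unavoidable scale of each frame, the points in camera coordinates are $(1+\zeta_{ij})(m_{ij},1)$. It is therefore enough to recover the matrix $\zeta$.

Let $\phi=\max_{i,j}|m_{ij}|$ be the tangent of half the field of view. To resolve the signs $\epsilon_i$, we assume that the deformations are smaller than the mean shape:

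$$\Big\|\sum_{k\ge2}g_{ik}S_k\Big\|_F\le\tfrac12\|S_1\|_F\qquad\text{for all }i.\tag{21}$$

In particular $\|X_i\|_F\asymp\rho$. By (17), row $a$ of $X_i$ equals $n_i^TX_i\,\Phi(n_ie_a^T)$. It follows that

$$\|\zeta\|_F\le\rho\sqrt F\lesssim\chi\|\zeta\|_F.\tag{22}$$

Starting from $\zeta^0=0$, stage $h=0,1,2,\dots$ proceeds as follows.

1. Form $W$ by centering the points $(1+\zeta^h_{ij})m_{ij}$ in each frame. Apply Algorithm 1 and solve (18), with $t=2h+\lceil\log_2\chi\rceil+t_0$ for a large constant $t_0$.
2. Let $\hat v$ be the leading right singular vector of the matrix with rows $\operatorname{vec}(\hat X_i)^T$. Let $\hat n_i$ be the cross product of the rows of $\hat R_i$. Set row $i$ of $\tilde\zeta$ to $\operatorname{sign}\langle\hat X_i,\hat v\rangle\,\hat n_i^T\hat X_i$.
3. Set $\zeta^{h+1}=\pm\tilde\zeta$. For $h=0$ follow both signs. For $h\ge1$ choose the sign so that $\langle\zeta^{h+1},\zeta^h\rangle\ge0$.

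Suppose that $\phi(\kappa+\chi)$ is small and that $\|\zeta^h-\zeta\|_F\le4^{-h}\|\zeta\|_F$, as is the case for $h=0$. Centering removes $\tau_i$ and does not increase norms. By (20), $W$ has the form (2) with $\|N\|_F\le\phi\,4^{-h}\|\zeta\|_F$.

This is at most $\phi\kappa\,\sigma\sqrt{FK}$, so Theorem 1 applies. Here it matters that the noise may depend on $G$. By Theorem 1, Corollary 1 and (22), both the shape error and $\rho\sqrt F\,d(\hat R,R)$ are

$$\lesssim\big(\phi(\kappa+\chi)+2^{-t_0}\big)\,4^{-h}\|\zeta\|_F.\tag{23}$$

The cross product of the rows of $\epsilon_iR_iO$ is $\det(O)\,O^Tn_i$. So (23) also bounds the total distance between the rows $\hat n_i^T\hat X_i$ and $\epsilon_i\det(O)\,n_i^TX_i$.

It remains to check step 2. Let $X^\#$ have rows $\operatorname{vec}(X_i)^T$ and leading right singular vector $v$. By (21), every $X_i$ lies in the convex cone of matrices within $30^\circ$ of $S_1$, so all inner products between rows are positive. By Perron–Frobenius, $v$ can be taken as a positive combination of the rows, and it then lies in the same cone. Consequently

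$$\langle X_i,v\rangle\ge\tfrac12\|X_i\|_F,\qquad\sigma_1(X^\#)^2\ge\tfrac34\|X^\#\|_F^2 .$$

Row signs do not affect right singular vectors. After undoing $O$, (3) and (23) therefore show that $\hat v$ is within $1/4$ of $\pm v$.

The sign in step 2 thus equals $\epsilon_i$, up to a sign common to all frames, unless the shape error of frame $i$ is at least $\|X_i\|_F/4$. In that case the depth error of the frame is at most nine times its shape error, whichever sign is used. Hence (23) bounds $\min_\pm\|\tilde\zeta\pm\zeta\|_F$. With suitable constants, this minimum is at most $4^{-h-1}\|\zeta\|_F$.

For $h=0$, one of the two branches has the correct sign. For $h\ge1$, both $\zeta^h$ and the correctly signed $\tilde\zeta$ are within $\|\zeta\|_F/4$ of $\zeta$, so step 3 selects the correct sign. This completes the induction.

**Theorem 2.** *There is a constant $c_0=c_0(\beta)>0$ with the following property. Assume (A1), (A2) and $F\ge C_0K$. On the event of Theorem 1, for every basis of rank $3K$ and all perspective images (20) that satisfy (21) and*

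$$\phi\le\frac{c_0}{\kappa+\chi},$$

*one of the two branches has $\|\zeta^h-\zeta\|_F\le4^{-h}\|\zeta\|_F$ for every $h$. Computing $\zeta^h$ takes time polynomial in $F$, $P$, $h$ and $\log\chi$.*

As an example, take any centered basis with condition number $O(1)$ and multiply its first shape by a large constant times $\sqrt K$. Then (21) follows from (R1), the deformations are a constant fraction of the size of the object, and $\kappa$ and $\chi$ are $O(1)$. The admissible field of view is then independent of $K$, $F$ and $P$.

## 7 Conclusions

Under a Gaussian deformation model, the structured factorization in NRSfM can be computed in polynomial time from a number of frames proportional to the number of basis shapes. The quadratic requirement of earlier exact methods is thus a consequence of their linearization. Since the method tolerates adversarial noise, it can also be iterated to remove perspective distortion exactly.

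The guarantees are asymptotic in $K$ and assume complete tracks. The constants have not been optimized, and we report no experiments. The perspective result requires calibration, a dominant mean shape and a limited field of view, and it leaves a choice between two branches. Whether polynomial time recovery is possible for wide angle images, or from $O(K)$ frames with arbitrary generic coefficients, remains open.
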